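# The Price of a Fourth Paradox in Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gölz, Kahng, and Procaccia showed that, when a limited resource is allocated subject to equalized odds, resource monotonicity costs no efficiency. We examine whether this result can be extended to another axiom, modeled on the population paradox of apportionment. *Score monotonicity* requires that, when one group's calibrated scores are revised and its base rate stays the same, no agent whose score rises loses while an agent whose score falls gains. We determine the exact worst-case price of this axiom. Measure efficiency on a scale from 0 (a lottery) to 1 (perfect information), and let $t_g$ be the quality of group $g$'s classifier on this scale. Equalized odds alone permits $\min_g t_g$. With score monotonicity, the best possible guarantee is $\prod_g t_g$, for any number of groups and any nontrivial base rates and budget. Moreover, once score monotonicity is required, adding resource monotonicity can cost an unbounded factor, even with two groups. For groups with equal base rates, we also find the exact worst-case tradeoff between efficiency and the size of the paradox.

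## 1 Introduction

Risk scores are rarely final. Banks retrain their models and colleges receive new transcripts, so the same applicants are often scored more than once. An applicant may accept that her share of a scarce resource falls because her competitors now look better. It is much harder to explain that her share falls although she looks better, while someone who looks worse receives more.

Equalized odds [7], which asks for the same true positive and false positive rates in all groups, can produce exactly this outcome. Suppose that there are enough loans for half of all applicants. In each of two groups, half of the applicants have repayment probability $3/4$ and the others have $1/4$. The optimal equalized-odds allocation serves the former and rejects the latter. Now let the classifier of the first group become perfect. The second group still limits the error rates, so the optimal allocation serves the first group's repayers with probability $3/4$ and its defaulters with probability $1/4$. An applicant whose score rose from $3/4$ to $1$ loses her certain loan. An applicant whose score fell from $1/4$ to $0$ now has a chance of getting one.

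Gölz, Kahng, and Procaccia [6] introduced the study of paradoxes in this setting, using three axioms from fair division. They showed that consistency forces uniform allocation and that population monotonicity rules out any constant-factor approximation. Their positive result is that *resource monotonicity*, under which a larger budget hurts nobody, is compatible with optimal efficiency. All three axioms hold the agents' scores fixed. We call the axiom that excludes the paradox above *score monotonicity*, and ask: *How much of this positive result survives when scores can be revised?*

Our contributions are threefold. We work in the model of [6], in which agents with the same group and score are treated equally. Unless stated otherwise, a revision affects one group and preserves its base rate.

First, we prove a product law. If the groups' classifiers have qualities $t_1,\dots,t_m\in[0,1]$, the optimal equalized-odds allocation obtains a fraction $\min_g t_g$ of the advantage that perfect information has over a lottery. We give a score-monotone algorithm that obtains $\prod_g t_g$, and show that no such algorithm can guarantee more (Theorem 3). The decay is not confined to worst cases: it is exponential in $m$ on every instance whose scores are bounded away from $0$ and $1$ (Theorem 6).

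Second, we show that resource monotonicity is no longer free. Even with two groups, no algorithm that satisfies equalized odds and both monotonicity axioms approximates the efficiency of our algorithm within a constant factor (Theorem 7).

Third, we vary the axiom. For equal base rates, we find the best guarantee for each bound on the size of a paradox, which interpolates between the product and the minimum (Theorem 8). If two groups may be revised at once, only uniform allocation remains on instances with scores in $(0,1)$ (Theorem 9).

Score monotonicity adapts the population paradox of apportionment, in which a faster-growing state loses a seat to a slower-growing one [2]. Correa et al. [3] study related axioms for randomized apportionment. Despite the names, this paradox is different from a violation of population monotonicity as defined in [6]. Our geometric tools come from [6, 7], and the idea of diluting a classifier with a trivial one also appears in Pleiss et al. [8]. Garg, Kim, and Reingold [4] show that more informative calibrated predictors improve the optimal value of fair selection problems, whereas we ask what a revision does to individuals. Goethals et al. [5] and Bachmat and Livni Navon [1] bound the cost of group fairness under a budget for a given predictor. To our knowledge, the cost of axioms that relate different predictors has not been determined in this setting.

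## 2 Our Model

There are $m\ge2$ disjoint groups. Group $g$ has $D_g$ agents, of whom $D_g^+\ge1$ are positive and $D_g^-\ge1$ are negative. These integers describe the *population*. The base rate of $g$ is $D_g^+/D_g$. We write $D=\sum_gD_g$ and let $\mu=\sum_gD_g^+/D$ be the overall base rate.

### 2.1 Scores and Allocations

A *scoring* of group $g$ gives each member $i$ a probability $p_i\in[0,1]$ of being positive. Scores are calibrated, so $\sum_{i\in g}p_i=D_g^+$. A scoring is *perfect* if all scores are $0$ or $1$. An *instance* consists of one scoring per group, and agents with the same group and score form a *bucket*.

An allocation gives each agent an amount $a_i\in[0,1]$, with $\sum_ia_i=k$. Its *efficiency* is $\sum_ip_ia_i$. We write $\kappa=k/D$ and assume $0<\kappa<1$. As in [6], an algorithm sees only $k$ and the sizes and scores of each group's buckets, and it treats the members of a bucket equally.

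### 2.2 Equalized Odds and Gain

The *signature* of an allocation in group $g$ is
$$(x_g,y_g)=\Big(\sum_{i\in g}p_ia_i/D_g^+,\ \sum_{i\in g}(1-p_i)a_i/D_g^-\Big).$$
Equalized odds requires all groups to have the same signature.

Uniform allocation has efficiency $D\mu\kappa$, and the best allocation under perfect information has efficiency $D\min\{\kappa,\mu\}$. Set
$$H=\min\{\kappa,\mu\}-\mu\kappa=\min\{\kappa(1-\mu),\ \mu(1-\kappa)\}.$$
An allocation has *gain* $\gamma$ if its efficiency is $D(\mu\kappa+\gamma H)$. Uniform allocation has gain $0$, and no allocation has gain above $1$.

### 2.3 Monotonicity Axioms

An algorithm is *resource monotone* if no agent's allocation decreases when $k$ increases.

A *revision* replaces the scoring of one group by another scoring of the same agents. The population, the budget, and the other scorings stay the same. Keeping the base rate fixed is natural, since any two calibrated classifiers for the same agents have the same mean score. A *riser* is an agent whose score strictly increases, and a *faller* is one whose score strictly decreases. An algorithm is *score monotone* if there is no revision under which some riser receives strictly less and some faller receives strictly more.

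The axiom allows a riser to lose, for example because others rose further. It only forbids that a faller gains at the same time.

## 3 Geometry of the Cardinality Line

The common signature of an equalized-odds allocation lies on the *cardinality line* $\mu x+(1-\mu)y=\kappa$ of [6]. We introduce coordinates suited to this line. For $i\in g$, let
$$w_i=\frac{\mu p_i}{D_g^+}+\frac{(1-\mu)(1-p_i)}{D_g^-},\qquad q_i=\frac{\mu p_i}{D_g^+w_i}.$$
Within a group, the $w_i$ are positive and sum to $1$, the $q_i$ are strictly increasing in $p_i$, and $\sum_{i\in g}w_iq_i=\mu$. One can read $q_i$ as the score adjusted to the overall base rate. If $g$ has base rate $\mu$, then $w_i=1/D_g$ and $q_i=p_i$.

We have $\sum_{i\in g}w_ia_i=\mu x_g+(1-\mu)y_g$ and $\sum_{i\in g}w_iq_ia_i=\mu x_g$. Hence, an allocation has cardinality $k$, satisfies equalized odds, and has gain $\gamma$ if and only if, in every group $g$,
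$$\sum_{i\in g}w_ia_i=\kappa\qquad\text{and}\qquad\sum_{i\in g}w_i(q_i-\mu)a_i=\gamma H.\tag{1}$$

A *step function* on $[0,1]$ equals $0$ below some threshold, $1$ above it, and any value in $[0,1]$ at the threshold. In each group, there is a unique allocation of the form $\theta_i=f(p_i)$, with $f$ a step function, such that $\sum_{i\in g}w_i\theta_i=\kappa$. We call it the *threshold allocation*, and define the *quality* of the group's scoring at budget $k$ as
$$t_g=\frac1H\sum_{i\in g}w_i(q_i-\mu)\theta_i .$$
The allocation of *strength* $s\in[0,1]$ in group $g$ is
$$a_i=\kappa+s(\theta_i-\kappa).\tag{2}$$
It takes values in $[0,1]$ and satisfies (1) with $\gamma=st_g$. The next lemma restates the description of the optimum from [6] in these terms.

**Lemma 1.** *All qualities lie in $[0,1]$, and the largest gain of an equalized-odds allocation is $\min_gt_g$.*

*Proof.* Since $q_i$ increases with $p_i$, the allocation $\theta$ is the greedy solution to the fractional knapsack problem of maximizing the second sum in (1) subject to the first equation. Thus $\gamma\le t_g$ for all $g$, and comparison with uniform allocation gives $t_g\ge0$. Since $\sum_iw_iq_i\theta_i\le\min\{\kappa,\mu\}$, we have $t_g\le1$. Finally, the gain $\min_ht_h$ is attained by strengths $s_g$ with $s_gt_g=\min_ht_h$. $\square$

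**Lemma 2.** *Suppose that a group receives $\theta_i=f(p_i)$ before a revision and $\theta'_i=f'(p'_i)$ after it, for step functions $f$ and $f'$. Then $\theta'_i\ge\theta_i$ for all risers, or $\theta'_i\le\theta_i$ for all fallers.*

*Proof.* Step functions are nondecreasing, and any two of them are pointwise comparable. The first alternative holds if $f'\ge f$, and the second holds if $f'\le f$. $\square$

In particular, the most efficient algorithm without fairness constraints is score monotone, and it is also resource monotone. The losses below arise only in combination with equalized odds.

## 4 Combining Equalized Odds with Score Monotonicity

### 4.1 The Product Law

The paradox in the introduction occurs because a better classifier must be diluted more. To prevent it, we let the strength of each group depend only on the *other* groups, a familiar device in mechanism design. The *product algorithm* gives group $g$ the allocation (2) with strength
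$$s_g=\prod_{h\ne g}t_h .$$

For the matching bound, let $t\in[0,1]$ and set $x_t=\kappa+tH/\mu$ and $y_t=\kappa-tH/(1-\mu)$. The *two-level scoring* $B(t)$ of group $g$ has an upper bucket with $x_tD_g^+$ positive and $y_tD_g^-$ negative agents. All other agents form the lower bucket. If $\kappa$ and $t$ are rational, these counts become integers when the population and the budget are scaled by a suitable common factor.

For $t=0$, the two buckets have the same score and merge. For $t>0$, the upper bucket has the higher score and has $w$-weight $\mu x_t+(1-\mu)y_t=\kappa$, so $\theta$ is its indicator. In both cases, $B(t)$ has quality $t$. For $0<t<1$, we have $0<y_t<x_t<1$, so both scores lie in $(0,1)$.

**Theorem 3.** *The product algorithm satisfies equalized odds and score monotonicity, and has gain $\prod_gt_g$ on every instance. Conversely, if all groups except at most one have two-level scorings, every algorithm that satisfies equalized odds and score monotonicity has gain at most $\prod_gt_g$.*

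The converse rests on comparing an instance with one in which a group's types are revealed.

**Lemma 4.** *Fix an algorithm satisfying equalized odds and score monotonicity, and an instance in which all scores of group $g$ lie in $(0,1)$. Suppose that the gain is at most $\beta$, where $\beta\ge0$, after $g$ is revised to a perfect scoring. Then, in the original instance,*
$$a_i\le\kappa+\frac{\beta H}{\mu}\ \text{ for all }i\in g,\qquad\text{or}\qquad a_i\ge\kappa-\frac{\beta H}{1-\mu}\ \text{ for all }i\in g.$$

*Proof.* All perfect scorings of $g$ have the same bucket sizes, so they lead to the same gain $\gamma'\le\beta$. By (1), agents with score $1$ then receive $\kappa+\gamma'H/\mu$, and agents with score $0$ receive $\kappa-\gamma'H/(1-\mu)$.

Suppose that agent $i$ violates the first alternative and agent $j$ violates the second. Then $a_i>\kappa>a_j$, so $i\ne j$. Revise $g$ to a perfect scoring with $p'_i=1$ and $p'_j=0$. Agent $i$ is a riser who loses and agent $j$ is a faller who gains, a contradiction. $\square$

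*Proof of Theorem 3.* Under the product algorithm, $s_gt_g=\prod_ht_h$ in every group. By (1), the allocation has cardinality $k$, satisfies equalized odds, and has the stated gain. A revision of $g$ changes neither $\mu$ nor any $t_h$ with $h\ne g$, so it does not change $s_g$. The allocation of $i\in g$ therefore changes by $s_g(\theta'_i-\theta_i)$, and Lemma 2 gives score monotonicity.

For the converse, Lemma 1 lets us assume that all qualities are positive. Consider any instance in which group $g$ has scoring $B(t)$ with $0<t<1$. Suppose that the gain is at most $\beta\ge0$ once $g$ is made perfect. Since $g$ has only two buckets, the first equation in (1) forces its allocation to have the form (2) for some real $s$, and the gain is $st$. Lemma 4 yields
$$s(1-\kappa)\le\frac{\beta H}{\mu}\qquad\text{or}\qquad s\kappa\le\frac{\beta H}{1-\mu}.$$
Since $H\le\mu(1-\kappa)$ and $H\le\kappa(1-\mu)$, either inequality implies $s\le\beta$. Thus, the gain before the revision is at most $t\beta$.

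Now let $h$ be the exceptional group, or any group if there is no exception. One at a time, make every group $g\ne h$ with $t_g<1$ perfect. By Lemma 1, the final instance has gain at most $t_h$. Undoing the revision of $g$ multiplies this bound by $t_g$, which proves the claim. $\square$

The loss is not an artifact of perfect classifiers. For any $0<t<t'$, moving from $B(t)$ to $B(t')$ raises the upper score and lowers the lower one. If the strength decreased, an agent who stays in the upper bucket would lose and an agent who stays in the lower bucket would gain. Hence, the gain at $B(t)$ is at most $t/t'$ times the gain at $B(t')$.

Theorem 3 also determines the best approximation ratio for efficiency.

**Corollary 5.** *Fix $m$ and rational values of $\kappa$, the group proportions, and the base rates. Let $\nu=\max\{\kappa,\mu\}$. Over all instances with these parameters, the largest fraction of the optimal equalized-odds efficiency that a score-monotone equalized-odds algorithm can guarantee is*
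$$\min_{t\in[0,1]}\frac{\nu+(1-\nu)t^m}{\nu+(1-\nu)t}.$$
*This value is within a factor of $2$ of $\nu^{1-1/m}$. For $m=2$, it equals $2\sqrt\nu/(1+\sqrt\nu)$.*

*Proof.* An allocation of gain $\gamma$ has efficiency $D\min\{\kappa,\mu\}(\nu+(1-\nu)\gamma)$. The product algorithm achieves the ratio because $\prod_gt_g\ge(\min_gt_g)^m$. Giving all groups the scoring $B(t)$, for rational $t$ approaching the minimizer, shows that no algorithm does better.

At $t=\nu^{1/m}$, the numerator is at most $2\nu$ and the denominator is at least $\nu^{1/m}$. For any $t$, setting $u=\max\{t,\nu^{1/m}\}$, the numerator is at least $u^m$ and the denominator is at most $2u$. This gives the factor of $2$ in both directions. For $m=2$, differentiation gives the minimizer $t=\sqrt\nu/(1+\sqrt\nu)$, where the ratio is $2t$. $\square$

### 4.2 A Bound for Every Instance

The converse in Theorem 3 concerns particular scorings, so one might hope that typical instances behave better. To bound the gain on an arbitrary instance, let
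$$r_g=\max\Big\{\frac{\mu-\min_{i\in g}q_i}{\mu},\ \frac{\max_{i\in g}q_i-\mu}{1-\mu}\Big\}.$$
We have $r_g\le1$, with equality exactly when $g$ contains a score of $0$ or $1$.

**Theorem 6.** *On every instance and for every group $h$, an algorithm that satisfies equalized odds and score monotonicity has gain at most $t_h\prod_{g\ne h}r_g$.*

*Proof.* Let $r_g<1$, and suppose that the gain is at most $\beta\ge0$ once $g$ is made perfect. Recall that $\sum_{i\in g}w_i(q_i-\mu)=0$. In the first alternative of Lemma 4, put $c=\kappa+\beta H/\mu$. Then
$$\gamma H=\sum_{i\in g}w_i(\mu-q_i)(c-a_i)\le\Big(\mu-\min_{i\in g}q_i\Big)(c-\kappa)\le r_g\beta H.$$
In the second alternative, put $b=\kappa-\beta H/(1-\mu)$. Then
$$\gamma H=\sum_{i\in g}w_i(q_i-\mu)(a_i-b)\le\Big(\max_{i\in g}q_i-\mu\Big)(\kappa-b)\le r_g\beta H.$$
Now make the groups $g\ne h$ with $r_g<1$ perfect one at a time, and conclude as in Theorem 3. $\square$

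If all scores are bounded away from $0$ and $1$, then so are the base rates and the $q_i$, and the bound decays exponentially in $m$. For example, if all base rates are $1/2$ and all scores lie in $[0.1,0.9]$, the gain is at most $0.8^{m-1}$ times the optimal equalized-odds gain, at every budget.

### 4.3 Resource Monotonicity

Resource monotonicity remains free at any single budget $k^*$ chosen in advance. Compute the product allocation at $k^*$, and interpolate linearly from the empty allocation to it and from it to the full allocation. At each budget, this applies one increasing affine map to all agents, and the map does not depend on the scores. It therefore preserves equalized odds and score monotonicity.

By contrast, two budgets can already be irreconcilable.

**Theorem 7.** *For every integer $M\ge4$, there is an instance with two groups and $D=4M^9$ agents with the following property. Any algorithm that satisfies equalized odds, score monotonicity, and resource monotonicity obtains at most $14/M$ times the efficiency of the product algorithm at $k=4M^3$ or at $k=4M^6$.*

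The instance has a few strong candidates and many mildly promising ones. The small budget calls for a large allocation to the strong candidates, which resource monotonicity then locks in. Score monotonicity permits this allocation at the large budget only if almost all of that budget is spread uniformly.

*Proof.* Let $\lambda=1/M$. Each group has $2M^9$ agents and base rate $\mu=\lambda^3$. The two budgets correspond to $\kappa=\lambda^3\mu$ and $\kappa=\mu$. We describe a score by its *excess* $e_i=(p_i-\mu)/(1-\mu)$, and write $\langle\cdot\rangle$ for the mean over a group. For $\kappa\le\mu$, Eq. (1) says that, in each group,
$$\langle a\rangle=\kappa,\qquad\langle ea\rangle=\kappa\gamma .$$
The efficiency is $k(\mu+(1-\mu)\gamma)$.

Let $\eta=(2\lambda+\lambda^3)\mu\le3\lambda\mu$, and define scoring $C$ as follows.

| Bucket | Fraction of the group | Excess |
|---|---|---|
| top | $\lambda^3\mu$ | $1/2$ |
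| middle | $\mu$ | $\lambda$ |
| neutral | $1/2-\mu-\lambda^3\mu$ | $0$ |
| bottom | $1/2$ | $-\eta$ |

Scoring $E$ gives excess $1$ to a fraction $\alpha=4\lambda\mu\le\mu$ of the group, and excess $-\alpha/(1-\alpha)<-\eta$ to the rest. Both scorings have $\langle e\rangle=0$ and integer numbers of positive and negative agents in all buckets. All scores of $C$ lie in $(0,1)$. Under $C$, every vector $z$ with entries in $[0,1]$ satisfies
$$\langle ez\rangle\le\lambda\langle z\rangle+\lambda^3\mu/2.\tag{3}$$
The instance of the theorem is $(C,C)$. We begin with the budget $\kappa=\mu$.

*Step 1: The instance $(E,C)$.* When group 1 has scoring $E$, let $c$ and $b$ be the allocations per agent in its upper and lower buckets. Then $\kappa\gamma=\alpha(c-b)\le\alpha$, whatever the scoring of group 2. We may therefore apply Lemma 4 to group 2 with $\beta=\alpha/\mu$. Since $H=\mu(1-\mu)$, all members of group 2 receive at most $\mu+\alpha/\mu$, or all receive at least $\mu-\alpha$. In the first case,
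$$\kappa\gamma=\big\langle(-e)(\mu+\alpha/\mu-a)\big\rangle\le\eta\alpha/\mu\le3\lambda\alpha.$$
In the second case, (3) with $z=a-\mu+\alpha$ gives $\kappa\gamma\le\lambda\alpha+\lambda^3\mu/2\le3\lambda\alpha$.

Thus $c-b\le3\lambda$. Together with $\alpha c+(1-\alpha)b=\mu$, this implies
$$c\le\mu+3\lambda\le4\lambda,\qquad b\ge\mu-3\lambda\alpha=\mu(1-12\lambda^2).$$

*Step 2: The instance $(C,C)$.* We claim that one of the following holds in group 1:

1. the top agents receive at most $4\lambda$;
2. all agents receive at least $\mu(1-12\lambda^2)$.

Otherwise, choose a top agent $i$ and an agent $j$ who violates the second statement. They are distinct because $a_i>4\lambda>a_j$. Revise group 1 to $E$, placing $i$ in the upper bucket and $j$ in the lower one. Then $i$ is a riser and $j$ is a faller. By Step 1, $i$ loses and $j$ gains, a contradiction.

*Step 3: Either statement is costly.* Suppose that the second statement holds. Applying (3) to $z=a-\mu(1-12\lambda^2)$ gives $\gamma\le12.5\lambda^3$, so the efficiency is at most $14\lambda^3k$. Serving exactly the middle bucket shows that both groups have quality at least $\lambda$. The product algorithm thus has efficiency at least $\lambda^2k$, and the ratio is at most $14\lambda$.

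Suppose that the first statement holds, and lower the budget to $\kappa=\lambda^3\mu$. By resource monotonicity, the top agents still receive at most $4\lambda$. They contribute at most $2\lambda\kappa$ to $\langle ea\rangle$, and all other agents contribute at most $\lambda\kappa$. Hence $\gamma\le3\lambda$, and the efficiency is at most $(\lambda^3+3\lambda)k\le3.5\lambda k$. At this budget, both groups have quality $1/2$, so the product algorithm has efficiency at least $k/4$. The ratio is again at most $14\lambda$. $\square$

## 5 Weakening and Strengthening the Axiom

### 5.1 Paradoxes of Bounded Size

An allocator might tolerate paradoxes that involve little of the resource. If a revision of $g$ changes the allocation from $a$ to $a'$, define its *volume* as
$$\min\Big\{\sum_{\text{risers }i}(a_i-a'_i)^+,\ \sum_{\text{fallers }j}(a'_j-a_j)^+\Big\},$$
where $z^+=\max\{z,0\}$. For $\varepsilon\in[0,1]$, an algorithm is *$\varepsilon$-score monotone* if the volume never exceeds $\varepsilon\kappa(1-\kappa)D_g$. The case $\varepsilon=0$ is score monotonicity.

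Let $F_t(z)=t\min\{1,\varepsilon+z\}$. Sort the qualities as $t_{(1)}\le\dots\le t_{(m)}$, and set
$$\Gamma=F_{t_{(1)}}\circ F_{t_{(2)}}\circ\dots\circ F_{t_{(m)}}(1).$$
This is the product of the qualities for $\varepsilon=0$ and their minimum for $\varepsilon=1$.

**Theorem 8.** *Suppose that all groups have the same base rate. Some $\varepsilon$-score-monotone equalized-odds algorithm has gain $\Gamma$ on every instance. If all groups have two-level scorings, no such algorithm has a larger gain.*

*Proof.* Let $\Gamma_{-g}$ be defined like $\Gamma$, with group $g$ omitted. We first show that
$$t_g\Gamma_{-g}\le\Gamma\le t_g\min\{1,\varepsilon+\Gamma_{-g}\}.\tag{4}$$
All maps $F_t$ are nondecreasing. For $t\le t'$ and $u=\min\{1,\varepsilon+z\}$,
$$F_t(F_{t'}(z))=\min\{t,\ t\varepsilon+tt'u\}\le\min\{t',\ t'\varepsilon+tt'u\}=F_{t'}(F_t(z)).$$
Moving $F_{t_g}$ to the outermost position can therefore only increase the composition, which proves the right inequality. For $z\in[0,1]$, we have $F_{t_g}(z)\ge t_gz$ and $F_t(t_gz)\ge t_gF_t(z)$. Pulling the factor $t_g$ out of the composition proves the left inequality.

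Give group $g$ strength $s_g=\Gamma/t_g$, or $s_g=\Gamma_{-g}$ if $t_g=0$. By (4),
$$s_gt_g=\Gamma\qquad\text{and}\qquad\Gamma_{-g}\le s_g\le\min\{1,\Gamma_{-g}+\varepsilon\}.$$
The allocation thus satisfies (1) with gain $\Gamma$. A revision of $g$ leaves $\Gamma_{-g}$ unchanged, so the strengths $s$ and $s'$ before and after it differ by at most $\varepsilon$.

In the first alternative of Lemma 2, every riser has $a_i-a'_i\le(s-s')(\theta_i-\kappa)$. In the second, every faller has $a'_j-a_j\le(s'-s)(\theta_j-\kappa)$. Since base rates are equal, $\sum_{i\in g}\theta_i=\kappa D_g$, and so
$$\sum_{i\in g}(\kappa-\theta_i)^+=\sum_{i\in g}(\theta_i-\kappa)^+\le(1-\kappa)\sum_{i\in g}\theta_i=\kappa(1-\kappa)D_g.$$
In either alternative, the volume is at most $\varepsilon\kappa(1-\kappa)D_g$.

For the converse, we may again assume that all qualities are positive. With equal base rates, the upper bucket of $B(t)$ has $\kappa D_g$ members for every $t$. We can therefore revise $B(t)$, for $t<1$, to $B(1)$ by raising the upper score and lowering the lower one. Let $s$ and $s'$ be the real strengths before and after this revision. The volume is $\kappa(1-\kappa)D_g(s-s')^+$, so $s\le s'+\varepsilon$. Also $s\le1$, since no agent receives more than one unit.

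The gains before and after are $st$ and $s'$. Thus, if the gain after the revision is at most $\beta\in[0,1]$, the gain before it is at most $F_t(\beta)$. For $t=1$, no revision is needed and the same bound holds trivially. Revise the groups in increasing order of quality. The final gain is at most $1$, and working backward gives the bound $\Gamma$. $\square$

When all qualities equal $t$ and $\varepsilon\le1-t$, the optimal guarantee is
$$\Gamma=t^m+\varepsilon\,(t+t^2+\dots+t^{m-1}).$$
For $0<t<1$, full efficiency requires $\varepsilon\ge1-t$. Optimal algorithms must therefore sometimes shift a constant fraction of a group's resources from risers to fallers, however large the group is.

### 5.2 Revising Two Groups at Once

We return to arbitrary base rates, and show why our axiom concerns one group at a time.

**Theorem 9.** *Suppose that an equalized-odds algorithm remains score monotone when two groups may be revised simultaneously. Then it allocates uniformly on every instance whose scores all lie in $(0,1)$.*

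*Proof.* Fix groups $g\ne h$. Make $g$ perfect and, at the same time, give all members of $h$ the same score. The new quality of $h$ is $0$, so the new gain is at most $0$. The proof of Lemma 4 applies to this joint revision with $\beta=0$. Hence, in the original instance, all members of $g$ receive at most $\kappa$, or all receive at least $\kappa$. Their $w$-weighted mean allocation is $\kappa$ and all weights are positive, so each receives exactly $\kappa$. $\square$

## 6 Discussion

Equalized odds is known to hold every group to the quality of the worst classifier. Our results show that, if the allocation must also respond sensibly to revised scores, the imperfections of the classifiers compound. With four groups of quality $1/2$, the best guaranteed gain falls from $1/2$ to $1/16$. Resource monotonicity, the one axiom that was free in [6], can then cost an unbounded additional factor.

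By Lemma 2, any algorithm that applies a threshold within each group is score monotone. The difficulty with equalized odds is that matching two error rates generally forces some group away from a threshold allocation.

Three questions remain open. First, the product algorithm has the optimal guarantee for given qualities, but we do not know whether it can be improved on scorings with more buckets. Second, we do not know the exact growth rate of the loss in Theorem 7. Third, if revisions may also change base rates, all our impossibility results continue to hold, but our proofs of monotonicity do not apply, and the optimal guarantee may be smaller than the product.
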